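# Finite-Time Stabilization of the Linearized Bilayer *Saint-Venant* Model by Static Feedback from Part of the Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ rightward and $m$ leftward transport PDEs with distinct constant speeds, $C^1$ couplings, an invertible reflection at one end and $m$ controls at the other. The case $m=2$ contains the linearized subcritical bilayer *Saint-Venant* model. We prove that every such system is stabilized in finite time by a static linear feedback that uses finitely many point values and the state on a fraction $1/m+\varepsilon$ of the domain. The constant $1/m$ is optimal. For all such speeds and reflections, and almost surely for a smooth Gaussian coupling from the rightward to the leftward states, no static linear feedback supported on a smaller fraction is finite-time stabilizing. In contrast, any prescribed exponential rate is obtained from an arbitrarily small fraction.

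## I. Introduction

Canals and estuaries are actuated at a few gates, while their state is spread over long distances. In a stratified flow this state includes a submerged interface and the velocity below it, which are expensive to measure. It is therefore useful to know how much of a channel a feedback law has to see.

Diagne, Tang, Diagne and Krstic [1] designed an exponentially stabilizing backstepping controller for the linearized bilayer *Saint-Venant* model and for a more general class of transport systems. The related designs [2], [3], [4] give convergence in finite time. All these laws integrate the state over the whole domain. An observer can replace the measurement [2], but the controller then contains a copy of the PDE. Among static laws, point measurements suffice for finite-time stabilization when there is no in-domain coupling [5]. With coupling, boundary measurements may fail even to stabilize [6, Sec. 5.6], [7]. To our knowledge, the published literature does not determine how much of the domain a static law needs.

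In this paper we answer this question for $m+m$ systems on $[0,1]$ with distinct constant speeds, $C^1$ couplings and an invertible reflection at $x=0$.

- Any exponential rate is achieved from a set of arbitrarily small length (Theorem 1).
- Finite-time stability is achieved from a set of length at most $1/m+\varepsilon$ (Theorem 2).
- For all such speeds and reflections, there are smooth couplings in the class of [1] for which finite-time stability requires length at least $1/m$, wherever the sensors are placed and however large the gains are (Theorem 3).

The closest earlier results are finite dimensional. Generic pole placement by static output feedback, with $n$ states, $m$ inputs and $p$ outputs, requires $mp\ge n$ [8], and Wang proved that $mp>n$ suffices [9], [10]. In our setting the outputs must be local in space, the construction covers every coupling, and the numbers of parameters and equations are both infinite.

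Several ideas are borrowed. Chaining the inputs goes back to Heymann [11]; see [12] for a recent single-input reduction for hyperbolic systems. The elimination in the reflection matrix is of the type used in [13]. Replacing a function by a sparse one with nearly the same Fourier transform is familiar from additive combinatorics [14]. Counting band-limited functions is due to Kolmogorov and Tikhomirov [15].

Section II states the problem. Section III constructs the controllers, and Section IV proves the lower bound. Section V returns to the bilayer model, and Section VI concludes.

## II. Problem Statement

### A. The linearized bilayer model

Let $H_i^*,U_i^*$ be the reference thickness and velocity of layer $i$, and let $r\in(0,1)$ be the density ratio. In [1], the deviation $Y=(h_1,u_1,h_2,u_2)^T$ satisfies

$$
\partial_tY+\begin{pmatrix}U_1^*&H_1^*&0&0\\ g&U_1^*&g&0\\0&0&U_2^*&H_2^*\\ rg&0&g&U_2^*\end{pmatrix}\partial_xY=\alpha_s^f(u_1-u_2)\begin{pmatrix}0\\-1\\0\\r\end{pmatrix},\tag{1}
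$$

where $\alpha_s^f$ is the linearized friction coefficient. We call the flow subcritical if

$$
U_i^{*2}<gH_i^*\quad(i=1,2),\qquad \prod_{i=1}^2(gH_i^*-U_i^{*2})>rg^2H_1^*H_2^*.\tag{2}
$$

The characteristic polynomial $\prod_i((\lambda-U_i^*)^2-gH_i^*)-rg^2H_1^*H_2^*$ is then positive at $0$ and at $\pm\infty$, and negative at $U_1^*\pm\sqrt{gH_1^*}$. Hence there are two distinct speeds of each sign.

### B. A more general control system

Fix travel times $0<\sigma_1<\dots<\sigma_m$ and $0<\tau_1<\dots<\tau_m$. Put

$$
\sigma=\sum_j\sigma_j,\qquad \tau=\sum_j\tau_j,\qquad T=\sigma+\tau,
$$

$$
\Theta=\operatorname{diag}(t_1,\dots,t_{2m})=\operatorname{diag}(-\sigma_1,\dots,-\sigma_m,\tau_1,\dots,\tau_m).
$$

The state $w=(u,v)\in\mathbb R^m\times\mathbb R^m$ satisfies, for $x\in[0,1]$,

$$
\begin{aligned}&\partial_tw-\Theta^{-1}\partial_xw=S(x)w,\\ &u(t,0)=Q_0v(t,0),\qquad v(t,1)=R_1u(t,1)+\mathfrak U(t).\end{aligned}\tag{3}
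$$

**Throughout, $S$ is of class $C^1$ and $Q_0$ is invertible.** Under (2), equation (1) takes this form in Riemann coordinates, with $m=2$.

A *gain* is an $m\times2m$ matrix $K=(K^u\ K^v)$ of finite real measures on $[0,1]$ with $K^v(\{1\})=0$. It defines the static law

$$
\mathfrak U(t)=-R_1u(t,1)+\int_{[0,1]}K(dx)\,w(t,x).\tag{4}
$$

Backstepping laws have this form, and atoms of $K$ represent point sensors. The *measured length* is the Lebesgue measure $|\operatorname{supp}K|$ of the closed support. A gain is *finite-time stabilizing* if all solutions with initial data in $L^2$ vanish after a common time.

### C. The characteristic function

Let $\Phi(x,s)$ be the $2m\times m$ solution of

$$
\partial_x\Phi=\Theta(s-S)\Phi,\qquad \Phi(0,s)=\binom{Q_0}{I}.
$$

For a row or matrix $k$ of measures, write $k\Phi=\int k(dx)\Phi(x,s)$. The closed-loop boundary condition is $\Gamma w=0$, where

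$$
\Gamma=(0\ \ I)\,\delta_1-K.
$$

We use the transform $\hat\mu(s)=\int e^{s\theta}\mu(d\theta)$, and say that $\hat\mu$ is *carried by* a set that contains $\operatorname{supp}\mu$.

**Lemma 1.** *The closed loop is well posed in $L^2$ for every gain. If $K$ is finite-time stabilizing, then $\det\Gamma\Phi$ has no zeros. If $\det\Gamma\Phi=e^{s\tau}$, then $K$ is finite-time stabilizing.*

**PROOF.** For prescribed $V=v(\cdot,1)$, the method of characteristics gives a unique solution in $C(\mathbb R_+;L^2(0,1))\cap C([0,1];L^2_{\rm loc}(\mathbb R_+))$. Take zero initial data and use the norm of $L^2(e^{-2\gamma t}dt)$. Up to errors $O(\|V\|/\gamma)$, uniformly in $x$, we have $u(\cdot,x)=0$ and $v_j(t,x)=V_j(t-\tau_j(1-x))$. Since $K^v(\{1\})=0$, the map $V\mapsto Kw$ is a contraction for large $\gamma$. This gives well-posedness with exponential bounds, also when an $L^2$ input is added to (4).

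If $\Gamma\Phi(s)y=0$ with $y\ne0$, then $e^{st}\Phi(x,s)y$ is a solution that never vanishes.

Finally, the Laplace transform of the solution with initial value $w_0$ is $\psi-\Phi(\Gamma\Phi)^{-1}\Gamma\psi$, where $\partial_x\psi=\Theta(s-S)\psi-\Theta w_0$ and $\psi(0)=0$. If $\det\Gamma\Phi=e^{s\tau}$, this function is entire, bounded on the imaginary axis, and of exponential type bounded independently of $w_0$. The Paley–Wiener theorem concludes the proof. ∎

## III. Controller Design for the General System

### A. Gains on thin sets

For $L^2$ functions supported in a fixed bounded interval, put

$$
\|k\|_*=\|\hat k(i\,\cdot)\|_{L^4(\mathbb R)}.
$$

Writing $k$ as its product with a smooth cutoff, and using Plancherel's theorem, gives

$$
\sup_\omega|\hat k(i\omega)|\le C\|k\|_*\le C'\|k\|_2.
$$

By the M. Riesz theorem, restriction to an interval is bounded for $\|\cdot\|_*$, uniformly in the interval. We call an operator *elementary* if it is a finite linear combination of compositions of such restrictions, translations and nonzero dilations. Elementary operators are bounded for both $\|\cdot\|_*$ and $\|\cdot\|_2$.

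Fix a small $\varepsilon>0$. Let $\rho$ be smooth, $1$-periodic, of mean $1$ and supported in $[0,\varepsilon]+\mathbb Z$. Put $\rho_N(x)=\rho(Nx^2)$ on $[0,1]$. This function is supported in finitely many intervals of total length

$$
\sum_{j=0}^{N-1}\Big(\sqrt{(j+\varepsilon)/N}-\sqrt{j/N}\Big)\le\varepsilon+N^{-1/2}.
$$

**Lemma 2.** *As $N\to\infty$, we have $\|(\rho_N-1)k\|_*\to0$, uniformly for $k$ in a compact subset of $L^2(0,1)$.*

**PROOF.** The Fourier series of $\rho-1$ converges absolutely and has no constant term. For integers $n\ne0$, the Fresnel bound gives

$$
\Big|\int_Ie^{i(2\pi nNx^2+\omega x)}dx\Big|\le CN^{-1/2},
$$

uniformly in $n$, $\omega$ and the interval $I$. For a step function $k$, the transform of $(\rho_N-1)k$ therefore tends to zero in $L^\infty$. It is bounded in $L^2$, so it tends to zero in $L^4$. Density and the uniform bound on $\rho_N$ give the result. ∎

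**Theorem 1.** *For every system (3), every $\varepsilon>0$ and every $\eta>0$, there is an $L^2$ gain of measured length at most $\varepsilon$ for which $\|w(t)\|_2\le Ce^{-\eta t}\|w_0\|_2$.*

**PROOF.** By [4, Thm. 1], a system with distinct nonzero speeds and continuous coupling has a finite-time stabilizing gain $K\in L^2$. Let $T_f$ be its settling time. The loop with gain $\rho_NK$ is the loop with gain $K$ and the added input

$$
d(t)=\int_0^1(\rho_N-1)Kw\,dx.
$$

With $\|d\|$ denoting the norm in $L^2(0,T_f)$, it follows that $\|w(T_f)\|_2\le C\|d\|$. On $[0,T_f]$, the state and its inflow traces are bounded by $C(\|w_0\|_2+\|d\|)$.

Duhamel's formula writes each component as

$$
w_c(t,x)=F(x+t/t_c)+\int_0^tF_{t'}(x+t/t_c)\,dt',
$$

with the same bound for $F$ and $F_{t'}$ in $L^2(\mathbb R)$. Plancherel's theorem and Lemma 2 give $\|d\|\le o(1)(\|w_0\|_2+\|d\|)$. Hence $\|w(T_f)\|_2\le e^{-\eta T_f}\|w_0\|_2$ for large $N$. Iterate this estimate, and construct $\rho$ with $\varepsilon/2$ in place of $\varepsilon$. ∎

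### B. Two estimates

Finite-time stability requires an exact correction of the error made by thinning the gain. For the rest of this section we assume that $S$ has zero diagonal. This is achieved by multiplying $w_c$ by $\exp(t_c\int_0^xS_{cc})$, which changes neither $Q_0$ nor the supports of the gains.

Let $\Phi_0=e^{s\Theta x}\Phi(0)$. Let $\mathcal H$ be the space of transforms of real functions in $L^2(-\sigma,\tau)$, equipped with the two norms of these functions.

**Lemma 3.** *For $k\in L^2$,*

$$
|k(\Phi-\Phi_0)(i\omega)|\le C\|k\|_*/(1+|\omega|).\tag{5}
$$

*For a measure, (5) holds with its total variation in place of $\|k\|_*$. For every $m\times2m$ matrix $\Gamma$ of measures,*

$$
|\det\Gamma\Phi(s)|\le C\max(e^{\tau\operatorname{Re}s},e^{-\sigma\operatorname{Re}s}).\tag{6}
$$

**PROOF.** Choose $X\in C^1$ with $\Theta X-X\Theta=\Theta S$. For large $s=i\omega$, the substitution $\Phi=(I+X/s)Z$ gives $\partial_xZ=(s\Theta+O(1/s))Z$. Consequently

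$$
\Phi-\Phi_0=\sum_ce^{i\omega t_cx}Z_c(x,\omega),\qquad \|Z_c(\cdot,\omega)\|_{W^{1,\infty}}\le \frac C{1+|\omega|}.
$$

For bounded $\omega$ this representation is immediate. Integration by parts gives (5), because $|\int_0^xk(y)e^{i\omega t_cy}dy|\le C\|k\|_*$.

By multilinearity, it suffices to prove (6) uniformly when the rows of $\Gamma$ are evaluations at points $x_1\le\dots\le x_m$. Propagate the exterior product of the columns of $\Phi$ to $x_1$ and contract it with the first row. Propagate the result to $x_2$, and continue. On each exterior power, the coefficient of $s$ in the differential equation is diagonal. Its entries are sums of distinct $t_c$ and lie in $[-\sigma,\tau]$. Gronwall's inequality gives (6). ∎

Estimate (6) also holds for $\Phi_0$. By the Paley–Wiener theorem, a real linear combination of such determinants belongs to $\mathcal H$ as soon as it is square integrable on the imaginary axis.

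### C. Target system

Our target is the uncoupled system, closed by point sensors that join its transport lines into one chain. The inputs enter this chain with slightly different delays. Through them, one measured interval does the work of $m$ neighboring intervals.

**Lemma 4.** *Let $m\ge2$. There are a gain $K^0$ made of finitely many atoms, with associated $\Gamma^0$, and a finite union $E_0$ of closed intervals with $|E_0|\le1/m+C\varepsilon$, where $C$ depends only on $\Theta$, such that:*

*(i) $\det\Gamma^0\Phi_0=e^{s\tau}$.*

*(ii) The map $\mathcal L^0k=\det(\Gamma_1^0\Phi_0;\dots;\Gamma_{m-1}^0\Phi_0;k\Phi_0)$ sends the space of $L^2$ rows onto $\mathcal H$.*

*(iii) The derivative $\mathcal D^0$ at $k=0$ of $k\mapsto\det(\Gamma^0+k)\Phi_0$ has a right inverse $\mathcal R^0:\mathcal H\to L^2(E_0)^{m\times2m}$ that is bounded for both norms.*

**PROOF.** *Step 1: transport lines.* Let $Q_{0,i}$ be the rows of $Q_0$. Gaussian elimination gives a permutation $\varpi$ and rows $\psi_j$ with

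$$
\psi_j\in e_j^T+\operatorname{span}(e_i^T:i>j),\qquad \psi_j\in\operatorname{span}(Q_{0,i}:i\ge\varpi(j)).
$$

For $0\le\theta\le\tau_j$, the row $e^{s\theta}\psi_j$ is obtained from $\Phi_0$ by a fixed combination of the evaluations $v_i(\theta/\tau_i)$, $i\ge j$. For $-\sigma_{\varpi(j)}\le\theta<0$, it is obtained from the evaluations $u_i(-\theta/\sigma_i)$, $i\ge\varpi(j)$.

Put $L_j=\tau_j+\sigma_{\varpi(j)}$, so that $\sum L_j=T$. Let $\Psi$ have rows $e^{s\tau_j}\psi_j$, so that $\det\Psi=e^{s\tau}$. We have constructed an elementary map $\mathcal J$ such that

$$
(\mathcal J\mu)\Phi_0=\hat\mu\,\Psi\qquad\text{if }\operatorname{supp}\mu_j\subset[-L_j,0]\text{ for all }j.\tag{7}
$$

It maps atoms to atoms. The coefficient of $v_j(1)$ in $\mathcal J\mu$ is $\mu_j(\{0\})$.

*Step 2: a comb.* Choose $P>0$ sufficiently small in terms of $\varepsilon$ and $\Theta$. The *teeth* are the points within $(\frac1{2m}+\varepsilon)P$ of $P\mathbb Z$. The *gaps* are

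$$
G_i=[\varepsilon,1-\varepsilon]\cap\Big(\tfrac{iP}m+\big[-\tfrac P{2m},\tfrac P{2m}\big)+P\mathbb Z\Big),\qquad 1\le i<m,
$$

and $G$ is their union. Put $a=\varepsilon P\min_c|t_c|/m$. Choose integers $n_c\ge1$ such that $n_ca/|t_c|$ is within $\varepsilon P/m$ of $P/m$. Let $n_*=\max n_c$ and $b=n_*a\le CP$, and consider

$$
\alpha=\sum_{n=1}^{n_*}\alpha_nz^n,\qquad z=e^{-as}.
$$

Multiplying $k\Phi_0$ by $z$ amounts to translating component $c$ of $k$ by $-a/t_c$. We let $z$ act on rows in this way. We claim that, for suitable real coefficients with $\alpha_{n_*}\neq0$, every $L^2$ row can be written as

$$
k=k_1+\alpha k_2+\dots+\alpha^{m-1}k_m,\tag{8}
$$

where the maps $k\mapsto k_i$ are elementary, $k_1$ is supported in $[0,1]\setminus G$, and the other $k_i$ are supported in the teeth.

Fix a component $c$. Put $G_i'=G_i$ if $t_c<0$, and $G_i'=G_{m-i}$ otherwise. The translate $z^{-in_c}G_i'$ lies in the teeth. Seek $k_{i+1}$ supported there such that

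$$
\sum_{i=1}^{m-1}\alpha^ik_{i+1}=k\quad\text{on }G.
$$

On each coset of $(a/t_c)\mathbb Z$ this is a finite square linear system. Its matrix depends on the coset in a piecewise constant way, with finitely many pieces. Each determinant is a polynomial in $(\alpha_n)$. It is not the zero polynomial, since $\alpha=z^{n_c}$ gives a permutation matrix. One choice of coefficients therefore makes all these systems invertible, for all $c$. Define $k_1$ by (8). Every translate involved lies within $CP$ of $G$, and hence in $[0,1]$. This proves the claim.

*Step 3: the gain.* Let $\kappa$ be large. Put $p_j=e^{-s(L_j-b)}$. Define matrices $\mathsf A,\mathsf P$ whose only nonzero entries are

$$
\mathsf A_{12}=\kappa\alpha,\qquad \mathsf A_{j,j+1}=\alpha\ \ (j\ge2),\qquad \mathsf P_{j+1,j}=p_j.
$$

Let $\mathsf M=(I-\mathsf A)(I-\mathsf P)$. Column $j$ of $\mathsf M$ is carried by $[-L_j,0]$, and the atom of $\mathsf M$ at $0$ is $I$. By (7), there is an atomic gain with $\Gamma^0\Phi_0=\mathsf M\Psi$. Since $\det\mathsf M=1$, (i) holds.

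*Step 4: proof of (ii).* Given $y\in L^2(-T,0)$, the row $\hat\mu=\hat y\,\mathsf M_m$ satisfies

$$
\det(\mathsf M_1;\dots;\mathsf M_{m-1};\hat\mu)=\hat y.\tag{9}
$$

For $j<m$, row $\mathsf M_j$ has a nonzero atom at $-L_j$ in column $j$. For some $\eta>0$, all its other atoms in any column $i$ lie in $[-L_i+\eta,0]$.

Subtract multiples of these rows from $\hat\mu$ to cancel the parts of $\mu_j$ below $-L_j$, for $j<m$. This preserves (9), keeps all supports in $(-\infty,0]$, and reduces the largest overhang below $-L_j$ by at least $\eta$ or removes it. After finitely many repetitions, $\mu_j$ is supported in $[-L_j,0]$ for every $j<m$.

Now expand (9) along the last row. The product of $\hat\mu_m$ and its cofactor is carried by $[-T,0]$. This cofactor has finitely many atoms, the lowest being at $-(T-L_m)$. Hence $\mu_m$ is supported in $[-L_m,0]$, and $\mathcal L^0\mathcal J\mu=e^{s\tau}\hat y$.

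*Step 5: proof of (iii).* We have $\mathcal D^0k=e^{s\tau}\sum_ik_i\Phi_0\Psi^{-1}\mathsf M^{-1}e_i$. Put

$$
\mathbf p=(1,p_1,p_1p_2,\dots)^T,\qquad \mathcal Pk=e^{s\tau}k\Phi_0\Psi^{-1}\mathbf p .
$$

Then $\mathsf M^{-1}e_1=\mathbf p$. For $i\ge2$, the difference $\mathsf M^{-1}e_i-\kappa\alpha^{i-1}\mathbf p$ is independent of $\kappa$. Therefore

$$
\mathcal D^0(k_1;k_2/\kappa;\dots;k_m/\kappa)=\sum_i\alpha^{i-1}\mathcal Pk_i+\kappa^{-1}\mathcal Gk,\tag{10}
$$

where $\mathcal G$ is elementary, independent of $\kappa$, and takes values in $\mathcal H$. By a Neumann series, it suffices to find an elementary right inverse of the sum in (10).

By (7), $\mathcal P\mathcal J\mu=e^{s\tau}\sum_j\hat\mu_jp_1\cdots p_{j-1}$. The intervals carrying these terms cover $[-\sigma+b',\tau]$, where $b'=(m-1)b$. So $\mathcal P$ has an elementary right inverse on the functions carried by this interval.

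The lowest atom of $\alpha^{m-1}$ is at $-b'$. Division as in Step 4 writes any $F\in\mathcal H$ as

$$
F=F_0+\alpha^{m-1}F_1,
$$

with $F_0$ carried by $[-\sigma+b',\tau]$ and $F_1$ by $[-\sigma+b',-\sigma+2b']$. Write $F_0=\mathcal Pk$ and $F_1=\mathcal Pk'$. The row $k'$ is supported in a fixed finite union of intervals of total length at most $CP$. Decompose $k$ by (8), and add $k'$ to $k_m$. This is the required right inverse. The set $E_0$ consists of these intervals, the teeth, $[0,\varepsilon]$ and $[1-\varepsilon,1]$. ∎

### D. Stability of the closed-loop control system

We first restore the coupling without restricting the support of the gain.

**Lemma 5.** *There is $k^0\in L^2(0,1)^{m\times2m}$ such that $\Gamma=\Gamma^0+k^0$ satisfies $\det\Gamma\Phi=e^{s\tau}$, and the map*

$$
\mathcal Lk=\det(\Gamma_1\Phi;\dots;\Gamma_{m-1}\Phi;k\Phi)
$$

*is onto $\mathcal H$.*

**PROOF.** For any $k^0$, (5) gives $|(\mathcal L-\mathcal L^0)k(i\omega)|\le\zeta(\omega)\|k\|_2$ for some $\zeta\in L^2$. Thus $\mathcal L-\mathcal L^0$ is Hilbert–Schmidt. Since $\mathcal L^0$ is onto and the semi-Fredholm index is invariant under compact perturbations, $\mathcal L$ has closed range of finite codimension, and this codimension is at most $\dim\ker\mathcal L$.

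Choose the first $m-1$ rows of $k^0$ to minimize the codimension. Suppose it is positive, and take $0\ne k\in\ker\mathcal L$. Since $\mathcal L\neq0$, the rows $\Gamma_i\Phi$, $i<m$, are independent for generic $s$. Hence

$$
k\Phi=\sum_{i<m}\varphi_i\,\Gamma_i\Phi
$$

with meromorphic $\varphi_i$.

Adding $tk'$ to row $i$ changes $\mathcal L$ into $\mathcal L+t\mathcal L'$, where $\mathcal L'k=-\varphi_i\mathcal Lk'$. This function must lie in $\operatorname{Ran}\mathcal L$. Otherwise, for small $t\neq0$, the map

$$
(y,c)\mapsto(\mathcal L+t\mathcal L')y+c\,\mathcal L'k,\qquad y\in(\ker\mathcal L)^\perp,\ c\in\mathbb R,
$$

would have a range of smaller codimension, contained in $\operatorname{Ran}(\mathcal L+t\mathcal L')$.

Thus multiplication by $\varphi_i$ preserves $\operatorname{Ran}\mathcal L$. It is bounded by the closed graph theorem. Apply its powers to a nonzero element and evaluate at a point. This shows that $|\varphi_i|$ is at most the operator norm outside a discrete set. By Liouville's theorem, $\varphi_i$ is constant.

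At infinity on the imaginary axis, $k\Phi\to0$ and $\Gamma\Phi-\Gamma^0\Phi_0\to0$, while $(\Gamma^0\Phi_0)^{-1}$ stays bounded. So all $\varphi_i$ vanish, and $k\Phi\equiv0$.

Taking Laplace transforms, we find that $k$ annihilates every state reachable from zero. But a system with distinct nonzero speeds, bounded coupling and a reflection of full row rank is exactly controllable in $L^2$ in large time [13, Thm. 1.9]. Hence $k=0$, a contradiction.

So $\mathcal L$ is onto. By Lemmas 3 and 4(i), $\det\Gamma\Phi-e^{s\tau}\in\mathcal H$, and we remove this difference by changing the last row of $k^0$. ∎

**Theorem 2.** *Let (3) have distinct constant speeds, $S\in C^1$ and $Q_0$ invertible. For every $\varepsilon>0$ there is a finite-time stabilizing gain of measured length at most $1/m+\varepsilon$. It is the sum of finitely many atoms and an $L^2$ function supported in finitely many intervals of total length at most $1/m+\varepsilon$.*

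**PROOF.** For $m=1$ this follows from [4]. Let $m\ge2$, take $\Gamma$ from Lemma 5, and expand

$$
\det(\Gamma+k)\Phi=e^{s\tau}+\mathcal Dk+\mathcal N(k),
$$

where $\mathcal N$ collects the terms of degree at least two. We use the norms

$$
\|\cdot\|_\nu=\|\cdot\|_*+\nu\|\cdot\|_2,\qquad 0<\nu\le1.
$$

Each is equivalent to the $L^2$ norm. By (5), the $L^\infty$ and $L^4$ norms of $k\Phi$ on the imaginary axis are at most $C\|k\|_*$, and its $L^2$ norm is at most $C\|k\|_2$. So $\mathcal D$ and the multilinear terms of $\mathcal N$ are bounded into $\mathcal H$, uniformly in $\nu$.

Put $\mathcal C=I-\mathcal D\mathcal R^0=(\mathcal D^0-\mathcal D)\mathcal R^0$. By (5), $|\mathcal CF(i\omega)|\le\zeta(\omega)\|F\|_*$ for some $\zeta\in L^2$. Bounded subsets of $\mathcal H$ are equicontinuous on the imaginary axis. Hence $\{\mathcal CF:\|F\|_*\le1\}$ is relatively compact in $L^2$.

Let $\mathcal L^{-1}$ be a bounded right inverse of $\mathcal L$, and define

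$$
\mathcal R_NF=\mathcal R^0F+e_m\,\rho_N\mathcal L^{-1}\mathcal CF,\qquad r_N=(\rho_N-1)k^0.
$$

The operators $\mathcal R_N$ are bounded uniformly in $N$ and $\nu$, and

$$
\mathcal D\mathcal R_N-I=\mathcal L(\rho_N-1)\mathcal L^{-1}\mathcal C .
$$

Lemma 2 gives

$$
\|\mathcal D\mathcal R_N-I\|_\nu+\|r_N\|_\nu\le o(1)+C\nu\qquad(N\to\infty).
$$

For large $N$ and small $\nu$, the map

$$
F\mapsto(I-\mathcal D\mathcal R_N)F-\mathcal Dr_N-\mathcal N(r_N+\mathcal R_NF)
$$

is therefore a contraction of a small closed ball of $(\mathcal H,\|\cdot\|_\nu)$. Its fixed point satisfies

$$
\det(\Gamma^0+\rho_Nk^0+\mathcal R_NF)\Phi=e^{s\tau}.
$$

By Lemma 1, the corresponding gain is finite-time stabilizing. Apart from its atoms, it is supported in $E_0\cup\operatorname{supp}\rho_N$. Renaming $\varepsilon$ gives the theorem. ∎

## IV. Lower Bound on the Measured Length

A gain on a set $E$ has about $mT|E|\Omega/\pi$ real parameters at frequencies up to $\Omega$. We show that finite-time stability imposes about $T\Omega/\pi$ independent conditions on the coupling at these frequencies.

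### A. A family of systems

We keep only the coupling called $S^{\rm o}$ in [1]:

$$
S=\begin{pmatrix}0&0\\S^{\rm o}&0\end{pmatrix},\qquad S^{\rm o}_{jk}(x)=\bar S_{jk}(x)+\delta\sum_{n\ge1}e^{-(\log n)^2}\xi_{jkn}\sin n\pi x.\tag{11}
$$

Here $\bar S$ is any smooth matrix function, $\delta>0$, and the $\xi_{jkn}$ are independent standard Gaussian variables. Almost surely, $S$ is smooth. Put $f_{jk}=-\tau_jS^{\rm o}_{jk}$, and let $f_k$ be column $k$ of $f$.

Call $(f,K)$ a *stabilized pair* if $K$ is finite-time stabilizing for $f$. Each such pair satisfies, for some integer $\gamma\ge1$,

$$
\|f\|_\infty\le\gamma,\qquad |K|([0,1])\le\gamma,\qquad \sum_j\int e^{-\gamma\tau_j(1-x)}|K_j^v|(dx)\le\tfrac12,\tag{12}
$$

where $K_j^v$ is column $j$ of $K^v$. Fix $\gamma$, and fix $h\in(0,\tau_1/(2\tau_m)]$ with $1/h$ an integer.

Column $k$ of $\Phi Q_0^{-1}$ has components $u=e^{-s\sigma_kx}e_k$ and $v_j=e^{s\tau_jx}y_{jk}(x)$, where

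$$
y_{jk}(x)=(Q_0^{-1})_{jk}+\int_0^xe^{-s(\tau_j+\sigma_k)\xi}f_{jk}(\xi)\,d\xi.
$$

Let $c_k$ be column $k$ of $\Gamma\Phi Q_0^{-1}$. It is the transform of a compactly supported measure, and is carried by $[-\sigma_k,\infty)$.

Divide $[0,1]$ into cells $I_p=[ph,(p+1)h)$, the last one closed. For $x\in I_p$, split the integral in $y_{jk}(x)$ at $ph$. This gives

$$
c_k=\sum_je_je^{s\tau_j}y_{jk}(1)-\sum_{j,p}B_{jp}\,y_{jk}(ph)-A_k,\tag{13}
$$

where

$$
\begin{aligned}B_{jp}&=\int_{I_p}e^{s\tau_jx}K_j^v(dx),\\ A_k&=\int e^{-s\sigma_kx}K_k^u(dx)+\sum_{j,p}\int_{I_p}K_j^v(dx)\int_{ph}^xe^{s(\tau_j(x-\xi)-\sigma_k\xi)}f_{jk}(\xi)\,d\xi.\end{aligned}
$$

The exponents in $A_k$ lie in $-\sigma_k\operatorname{supp}K+[0,Th]$. When $A_k$ and the $B_{jp}$ are held fixed, (13) is affine in $f_k$. We denote its linear part by $\mathcal B_k$.

Let $\beta$ have columns $e_je^{s\tau_j}-\sum_pB_{jp}$. By (12),

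$$
\beta=(I-\Upsilon)\operatorname{diag}(e^{s\tau_j}),\qquad \|\Upsilon(s)\|\le\tfrac12\quad\text{for }\operatorname{Re}s\ge\gamma.\tag{14}
$$

Writing $\int_0^x=\int_0^1-\int_x^1$ shows that $c_k-\beta\,y_{\cdot k}(1)$ is carried by $(-\infty,0]$. Thus $\beta^{-1}c_k$ is bounded for $\operatorname{Re}s\ge\gamma$, and it tends to $Q_0^{-1}e_k$ as $s\to+\infty$. Also $\Upsilon(s)\to0$ in this limit. For a stabilized pair, Lemma 1 and Hadamard's factorization theorem now give

$$
\det(c_1,\dots,c_m)=e^{s\tau}\det Q_0^{-1}.
$$

Put $\pi_0=1$ and $\pi_k=c_1\wedge\dots\wedge c_k$. Let $\theta_k$ be the lowest support point of the nonzero vector measure with transform $\pi_k$. Then $\theta_0=0$ and $\theta_m=\tau$. Hence

$$
d_k:=\theta_k-\theta_{k-1}+\sigma_k\ge0,\qquad \sum_kd_k=T.\tag{15}
$$

The number $d_k$ is the length of the interval on which cancellation occurs in $\pi_{k-1}\wedge c_k$.

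Choose a coordinate $\Delta_k$ of $\pi_k$ whose lowest support point is $\theta_k$. Write $\Delta_k=\lambda_kc_k$, where the row $\lambda_k$ is that coordinate of the map $c\mapsto\pi_{k-1}\wedge c$. Then $\lambda_kc_i=0$ for $i<k$.

### B. Independence of the conditions

We work in $L^2$ of the line $\operatorname{Re}s=\gamma$, and write $F(\gamma+i\omega)=\int e^{i\omega\theta}\check F(\theta)d\theta$. Let $\Pi_J$ restrict $\check F$ to $J$. Let $H^2$ be the space of functions carried by $(-\infty,0]$. It is the Hardy space of $\operatorname{Re}s>\gamma$, and bounded holomorphic multipliers preserve it. We use the bilinear pairing

$$
\langle F,F'\rangle=\frac1{2\pi}\int FF'\,d\omega=\int\check F(-\theta)\check F'(\theta)\,d\theta.
$$

**Lemma 6.** *Let $\mathcal E_k$ consist of the elements of $\beta(H^2)^m$ carried by $[-\sigma_k,\infty)$. Every $c\in\mathcal E_k$ equals $\mathcal B_k\phi$ for some $\phi\in L^2(0,1;\mathbb C^m)$ with $\|\phi\|_2\le C\|c\|$.*

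**PROOF.** Put $z_j(x)=\int_0^xe^{-s(\tau_j+\sigma_k)\xi}\phi_j(\xi)d\xi$. By (13), $\mathcal B_k\phi$ is carried by $[-\sigma_k,\infty)$, and

$$
\mathcal B_k\phi=\beta z(1)+\sum_{j,p}B_{jp}\big(z_j(1)-z_j(ph)\big).
$$

The sum is carried by $(-\infty,\tau_mh]$, and $e^{s\tau_1}\beta^{-1}$ is bounded for $\operatorname{Re}s\ge\gamma$. So $\mathcal B_k\phi\in\mathcal E_k$.

The map $\phi\mapsto Z=(e^{s\tau_j}z_j(1))_j$ is an isomorphism onto the space $\mathcal E^0$ of vectors whose entry $j$ is carried by $[-\sigma_k,\tau_j]$. By (12), $\|\mathcal B_k\phi-Z\|\le\frac12\|Z\|$. A Neumann series gives $\phi$, with the stated bound, such that $c'=c-\mathcal B_k\phi$ is orthogonal to $\mathcal E^0$.

Since $c'\in\mathcal E_k$, entry $j$ of $c'$ is carried by $[\tau_j,\infty)$. By (14), we also have $c'=(I-\Upsilon)c''$ with $c''_j$ carried by $(-\infty,\tau_j]$. Thus $c'\perp c''$. As $\|\Upsilon\|\le\frac12$, this forces $c''=0$. ∎

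Below, $\Omega$ tends to infinity through integers, and *negligible* means $O(e^{-c\Omega})$ for some $c>0$. We use the following form of the Ahlfors–Heins theorem [16, Sec. 16.1]. If $\mu\ne0$ is a compactly supported measure with lowest support point $\theta$, then

$$
\Omega^{-1}\log|\hat\mu(\Omega s)|\to\theta\operatorname{Re}s\quad\text{in }L^1_{\rm loc}(\operatorname{Re}s<0).\tag{16}
$$

In particular, lowest support points add under convolution, which is Titchmarsh's theorem. We need an approximate version.

**Lemma 7.** *Fix $\mu$ as in (16). Let $F_\Omega$ be a sequence bounded in $L^2$ and carried by a fixed interval $[a,b]$. If $\Pi_{(-\infty,\theta+b+h)}(\hat\mu F_\Omega)$ is negligible in $L^2$, then $\sup_{|\omega|\le\Omega}|F_\Omega(\gamma+i\omega)|$ is negligible.*

**PROOF.** Let $X=\eta\Omega$, with $\eta>0$ small and fixed. All supports lie in a fixed compact set, so the hypothesis gives

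$$
|\hat\mu F_\Omega(s)|\le Ce^{(\theta+b+h)\operatorname{Re}s}\qquad\text{for }-2X\le\operatorname{Re}s\le0.
$$

Average the subharmonic function $\log|F_\Omega|$ over discs of radius $X/2$ and use (16). Uniformly for $|\omega|\le2\Omega$,

$$
\log|F_\Omega(-X+i\omega)|\le-(b+h)X+o(\Omega).
$$

For $|\omega_0|\le\Omega$, consider $F_\Omega(s)\exp(-bs+(s-i\omega_0)^2/\Omega)$. Its modulus is at most $Ce^{\eta X}$ on $\operatorname{Re}s=X$. On $\operatorname{Re}s=-X$ it is at most $e^{(\eta-h/2)X}$, the Gaussian factor taking care of $|\omega|>2\Omega$. The three-lines theorem gives $|F_\Omega(\gamma+i\omega_0)|\le Ce^{(\eta-h/4)X}$. Take $\eta<h/4$. ∎

We now test the cancellation in (15). Put $\Omega'=(1-h)\Omega$ and $\epsilon_\Omega=e^{-h^3\Omega/6}$. Convolve $1_{[-\Omega',\Omega']}$ with $(\pi\Omega)^{-1/2}e^{-\omega^2/\Omega}$, restrict the result to $[-\Omega,\Omega]$, and call it $\chi$. Let $\vartheta_1,\dots,\vartheta_{D_k}$ be the points of $(\pi/\Omega')\mathbb Z$ in

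$$
[-\theta_k+2h,\ \sigma_k-\theta_{k-1}-2h].
$$

Then $D_k\ge(d_k-4h)\Omega'/\pi-1$. For $a\in\mathbb R^{D_k}$, define

$$
q_a(\gamma+i\omega)=\chi(\omega)\sum_na_ne^{i\omega\vartheta_n}.
$$

For large $\Omega$, we have $\chi\ge1/3$ on $[-\Omega',\Omega']$, so $\|q_a\|$ is comparable to $\Omega^{1/2}|a|$. Before restriction, the inverse transform of $\chi$ is $e^{-\Omega\theta^2/4}\sin(\Omega'\theta)/(\pi\theta)$. The restriction changes it by $O(e^{-h^2\Omega})$. Therefore, in both $L^2$ and $L^\infty$,

$$
\check q_a=O(\epsilon_\Omega|a|)\quad\text{outside }J=[-\theta_k+h,\ \sigma_k-\theta_{k-1}-h].\tag{17}
$$

Define the real function $\phi_a\in L^2(0,1)^m$ by

$$
\int_0^1\phi_a\cdot\phi\,dx=\langle q_a\lambda_k,\mathcal B_k\phi\rangle .
$$

**Lemma 8.** *For each stabilized pair satisfying (12) there is $\Omega_0$ such that, for all $\Omega\ge\Omega_0$, all $k$ and all $a$,*

$$
\|\phi_a\|_2\ge\epsilon_\Omega^{\,h}|a|.
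$$

**PROOF.** Otherwise, for some $k$ and along a sequence of $\Omega$, there are $q=q_a$ with $\|q\|=1$ and $\phi_a$ negligible. By Lemma 6, the functional $\langle q\lambda_k,\cdot\rangle$ has negligible norm on $\mathcal E_k$. Split $q\lambda_k=\psi_-+\psi_+$, with $\psi_-$ carried by $(-\infty,\sigma_k]$ and $\psi_+$ by $[\sigma_k,\infty)$.

Let $i\le k$ and $F\in H^2$. Since $\beta^{-1}c_i$ and $\beta^{-1}$ are bounded for $\operatorname{Re}s\ge\gamma$, the vector $\Pi_{(-\sigma_k,\infty)}(Fc_i)$ belongs to $\mathcal E_k$. Moreover,

$$
\langle\psi_-c_i,F\rangle=\big\langle q\lambda_k,\Pi_{(-\sigma_k,\infty)}(Fc_i)\big\rangle.
$$

So $\Pi_{(0,\infty)}(\psi_-c_i)$ is negligible.

On the other hand, $\psi_+c_i$ is carried by $[\sigma_k-\sigma_i,\infty)\subset[0,\infty)$. Hence

$$
\Pi_{(-\infty,0)}(\psi_-c_i)=\Pi_{(-\infty,0)}(q\lambda_kc_i).
$$

This is zero for $i<k$, and negligible for $i=k$ by (17). Thus $\psi_-c_i$ is negligible for all $i\le k$. Up to negligible errors, we conclude that $\psi_+c_i=0$ for $i<k$ and $\psi_+c_k=q\Delta_k$.

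Contract $\pi_k$ with the row $\psi_+$. The result is carried by $[\sigma_k+\theta_k,\infty)$, and it differs negligibly from $\pm q\Delta_k\pi_{k-1}$. In particular, the part of $q\Delta_k\Delta_{k-1}$ below $\sigma_k+\theta_k$ is negligible.

Apply Lemma 7 with

$$
F_\Omega=\Pi_Jq,\qquad \hat\mu=\Delta_k\Delta_{k-1},\qquad \theta=\theta_k+\theta_{k-1},\qquad b=\sigma_k-\theta_{k-1}-h.
$$

Together with (17), it shows that $q$ is negligible in $L^2(|\omega|\le\Omega)$. This contradicts $\|q\|=1$, since $q$ vanishes outside that segment. ∎

### C. The threshold

**Theorem 3.** *Fix $m\ge1$, the speeds in (3), and an invertible $Q_0$. For almost every coupling (11), every finite-time stabilizing gain has measured length at least $1/m$. Consequently, the infimum of these lengths is almost surely equal to $1/m$.*

**PROOF.** A compact set of measure less than $1/m$ lies in a finite union $E$ of disjoint closed rational intervals with $|E|<1/m$. Fix such an $E$. We choose $h$ below, depending only on $E$ and $\Theta$.

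Consider the stabilized pairs with $\operatorname{supp}K\subset E$ that satisfy (12) and Lemma 8 for given integers $\gamma$ and $\Omega_0$. There are countably many triples $(E,\gamma,\Omega_0)$. It is therefore enough to show that the couplings of these pairs form a null set. All estimates below are uniform over these pairs. The constants $C_1,C_2,C_3$ depend only on $E$ and $\Theta$.

*Step 1: counting the gains.* Split each entry of $A_k$ and $B_{jp}$ according to the intervals of $E$. We obtain at most $C_1/h$ transforms of uniformly bounded real measures. They are carried by fixed intervals of total length at most $mT|E|+C_1h$.

Let $F$ be carried by an interval of length $l$. Put

$$
\omega_n=\frac{2\pi n}{l+h^2},\qquad \Xi(\omega)=\Big(\frac{\sin(h^2\omega/2N)}{h^2\omega/2N}\Big)^N,\qquad N=\lfloor h^3\Omega/6\rfloor.
$$

Shannon's formula for $F(\gamma+i\,\cdot)\,\Xi(\omega-\cdot)$ gives

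$$
|F(\gamma+i\omega)|\le\sum_n|F(\gamma+i\omega_n)|\,|\Xi(\omega-\omega_n)|.
$$

We have $|\Xi(\omega)|\le\min\{1,(h\Omega/3|\omega|)^N\}$. So the samples with $0\le\omega_n\le(1+h)\Omega$, rounded to precision $\epsilon_\Omega$, determine each of our transforms within $C\Omega\epsilon_\Omega$ for $|\omega|\le\Omega$. Here the samples with $\omega_n<0$ are obtained by conjugation.

Group the pairs by these rounded samples and by the integers $\lfloor\theta_k/h\rfloor$. For large $\Omega$, the number of classes is at most

$$
\epsilon_\Omega^{-(mT|E|+C_2h)\Omega/\pi}.\tag{18}
$$

*Step 2: the conditions on one column.* Fix a class and an index $k$. Partition the space of $(f_1,\dots,f_{k-1})$ into countably many Borel sets of diameter at most $\epsilon_\Omega$ in the uniform norm. For each set met by the class, choose one pair $(f',K')$ of the class over it. Define $q_a$, $\phi_a$ and $D_k$ from this pair, and mark its other quantities with primes.

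Let $(f,K)$ be any pair of the class over the same set. Let $\lambda$ be the coordinate of $c\mapsto\pi_{k-1}\wedge c$ with the same index as $\lambda_k'$. By (13), for $|\omega|\le\Omega$,

$$
\lambda_k'\,\mathcal B_k'(f_k-f_k')=\lambda c_k-\lambda_k'c_k'+O(\Omega\epsilon_\Omega).
$$

Both products on the right are transforms of bounded measures supported in $[\theta_k'-h,\infty)$. Pair with $q_a$ and use (17):

$$
\Big|\int_0^1\phi_a\cdot(f_k-f_k')\,dx\Big|\le C\Omega^2\epsilon_\Omega|a|\qquad\text{for all }a\in\mathbb R^{D_k}.\tag{19}
$$

*Step 3: the probability of (19).* On each cell $I_p$, entry $j$ of $\phi_a$ is a superposition of the functions $e^{-s(\tau_j+\sigma_k)x}$ with $|s|\le\Omega+\gamma$, of total weight $O(\Omega|a|)$. By Taylor's formula, $\phi_a$ is within $e^{-\Omega}|a|$ of a piecewise polynomial of degree $O(\Omega)$ on these cells.

The supremum and total variation of such a piecewise polynomial are at most $C\Omega^2$ times its $L^2$ norm. Its sine coefficients of index $n$ are therefore at most $C\Omega^2/n$ times that norm. By Lemma 8, the projection of $\phi_a$ on the first $\Omega^5$ sine modes has norm at least $\frac12\epsilon_\Omega^h|a|$ for large $\Omega$.

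By (11), the Gaussian variable $\int\phi_a\cdot f_k\,dx$ then has standard deviation at least

$$
e^{-C(\log\Omega)^2}\epsilon_\Omega^h|a|.
$$

Condition (19) confines the corresponding Gaussian vector in $\mathbb R^{D_k}$ to a ball of radius $C\Omega^2\epsilon_\Omega$. Its probability is at most $\epsilon_\Omega^{(1-2h)D_k}$ for large $\Omega$.

*Step 4: conclusion.* The columns $f_k$ are independent, and each $d_k$ varies by at most $2h$ within a class. Apply Step 3 successively for $k=1,\dots,m$, and use (15). The couplings of one class lie in a Borel set of probability at most

$$
\epsilon_\Omega^{(T-C_3h)\Omega/\pi}.
$$

Choose $h$ with $(C_2+C_3)h<T(1-m|E|)$. The product of this probability and (18) tends to zero as $\Omega\to\infty$. This proves the lower bound. The last assertion follows from Theorem 2. ∎

## V. Application to the Bilayer Model

Assume (2), and equip (1) with the boundary conditions of (3), with $Q_0$ invertible. For any friction coefficient, Theorem 2 gives a static finite-time controller that reads finitely many point values and the state on at most a fraction $\frac12+\varepsilon$ of the channel. Theorem 1 gives exponential stability, the property established in [1], at any rate from an arbitrarily small fraction.

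These hypotheses hold for the numerical data of [1]: $H^*=(3,1)$, $U^*=(1,0.95)$, $r=0.01$ and $\det Q_0=-2.2501$.

Now take $\bar S=0$ in (11). Theorem 3 gives smooth perturbations of the frictionless bilayer model, arbitrarily small in any $C^k$ norm, for which less than half of the channel never suffices for finite-time stability. We do not claim this lower bound for the particular constant friction matrix in (1).

## VI. Conclusion and Future Works

For $m+m$ transport systems with distinct constant speeds, $C^1$ couplings and an invertible reflection, the worst-case threshold for static linear finite-time stabilization is the fraction $1/m$ of the domain. It does not depend on the speeds or on the reflection. With one control the whole domain can be necessary, while with two controls just over half is always enough.

Our controllers use interior point sensors and finely divided measured sets. We have not estimated the size of their gains or their robustness to delays, and their settling time is not claimed to be minimal. It remains to find the threshold when the measured set must be a single interval, and to treat spatially varying speeds and singular reflections.
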